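\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\tf}{\tilde f}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\mathrm d}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\jv}{\langle v\rangle}
\newcommand{\KL}[2]{D_{\operatorname{KL}}(#1\,\|\,#2)}

\title{A uniform-in-time error estimate for the score-based approximation of the homogeneous Landau equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based particle methods advance the homogeneous Landau equation with a learned approximation of $\nabla\log f$. For their mean-field dynamics, we prove that the KL divergence from the exact solution is at most a constant times the sum of the initial divergence and the accumulated score-matching loss. The constant is independent of time, and no norm or moment of the computed density enters it. The estimate holds on $\R^3$ for the unmodified collision kernel with any exponent $-3\le\gamma\le1$, including the Coulomb case. The exact initial density may be far from equilibrium; it is assumed to lie between two Gaussians and to have polynomially bounded logarithmic derivatives. The loss is weighted by the collision kernel. Examples show that the linear rate is optimal and that, in the Coulomb case, neither the Gaussian decay nor the weight in the loss can be dropped.
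\end{abstract}

\section{Introduction}
The Landau equation describes how collisions drive the velocity distribution of a plasma to equilibrium. Score-based particle methods solve it by learning the score of the distribution from the particles, and then moving the particles with the learned score. Their justification rests on an estimate that turns a small training loss into a small error. Since relaxation is slow and the computed density is not known in advance, such an estimate should hold for long times and should not depend on bounds for that density. In this paper we prove one with both properties.

We consider the spatially homogeneous equation on $\R^3$,
\begin{equation}\label{landau}
\partial_t\tf_t=Q(\tf_t,\tf_t),\qquad Q(\phi,\psi):=\nabla\cdot\big((A*\phi)\nabla\psi-(K*\phi)\psi\big),
\end{equation}
where
\[
A(z)=|z|^\gamma(|z|^2I-z\otimes z),\qquad K(z)=\nabla\cdot A(z)=-2|z|^\gamma z,\qquad -3\le\gamma\le1 .
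\]
The exponent $\gamma=-3$ gives the Coulomb interaction and $\gamma=0$ gives Maxwell molecules. The equation conserves mass, momentum and energy, and it dissipates the entropy $\cH(f)=\int f\log f$. Its theory was developed in \cite{VillaniMax,DV1,DV2} for $\gamma\ge0$. For $\gamma<0$, Villani \cite{VillaniH} constructed H-solutions, and Guillen and Silvestre \cite{GS} proved that smooth solutions exist globally.

The deterministic particle method of \cite{CHWW} treats \eqref{landau} as a continuity equation. Following the approach of \cite{BV} to Fokker--Planck equations, Huang and Wang \cite{HW} and Ilin, Hu and Wang \cite{IHW} replace the score in its velocity field by a learned vector field $s_t$. At the mean-field level this gives
\begin{equation}\label{score}
\partial_tf_t+\nabla\cdot(U_tf_t)=0,\qquad U_t(v)=-\int A(v-v_*)\big(s_t(v)-s_t(v_*)\big)f_t(v_*)\,\rd v_* .
\end{equation}
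Let $\delta_t=\nabla\log f_t-s_t$. The main theorem of \cite{HW} is the inequality
\begin{equation}\label{HWineq}
\frac{\rd}{\rd t}\KL{f_t}{\tf_t}\le C\KL{f_t}{\tf_t}+C\ell_t,\qquad \ell_t:=\int|\delta_t|^2f_t\,\rd v .
\end{equation}
It is proved on a torus, for a bounded and uniformly elliptic kernel, and under an assumed bound on $\nabla\log\tf_t$. The resulting error bound grows exponentially in time, and a uniform-in-time estimate is left there for future work.

Several estimates on the whole space are now known. For Maxwell molecules, \cite{IHW} bounds the divergence by a weighted loss alone when the datum and the learned score are isotropic, and gives a short-time bound otherwise. For the Coulomb kernel, Ilin \cite{Ilin} bounds the reversed divergence $\KL{\tf_T}{f_T}$ by a weighted loss. His result allows polynomial tails, but the bound contains the factors $e^{T^2}$ and $\|\tf_t/f_t\|_{L^\infty}$, and its constant depends on $\sup_t\|f_t\|_{L^\infty}$. For two exact solutions with $\gamma<0$, Tabary \cite{Tabary} proves stability in relative entropy, with a constant that depends on time and on high moments of both solutions; see also \cite{WWang} on weak--strong uniqueness. Particle approximations with fitted scores are analyzed in \cite{KSKL,KLS}. For the different problem of Kac's particle system with Coulomb interaction, Feng and Wang \cite{FW} obtain a uniform-in-time entropy bound of order $\exp(-c(\log N)^{1/5})$.

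Our main result, Theorem~\ref{main}, states that
\[
\KL{f_T}{\tf_T}\le C\Big(\KL{f_0}{\tf_0}+\int_0^TL_t\,\rd t\Big)\qquad\text{for all }T>0,
\]
where $C$ depends only on $\gamma$ and $\tf_0$. The loss $L_t$, defined in \eqref{loss}, is at most twice the weighted loss of \cite{IHW,Ilin}, and it is at most a multiple of $\ell_t$ when the kernel is bounded. Some weight is unavoidable: for the Coulomb kernel, we show that \eqref{HWineq} cannot hold with a constant independent of $f$.

The proof starts from the two-particle form of the relative entropy identity due to Tabary \cite{Tabary}, and adds three ingredients. First, an algebraic splitting lets the dissipation absorb the collision singularity on each collision sphere separately, so that no coercivity estimate for $f_t$ is needed. Second, we add a small multiple of a hot Maxwellian to $\tf_t$, which removes the need for moment bounds on $f_t$. Third, we expand the remaining error in $\sqrt{f_t}$. The quadratic part has a coefficient that is integrable in time, and the rest is of higher order. For a total error of size $\varepsilon$, this gives a linear bound up to time $\varepsilon^{-1/8}$. After that we compare both solutions with the equilibrium, as in \cite{FW}. The first stage lasts long enough for this comparison to cost nothing in the rate.

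The paper is organized as follows. Section~\ref{sec:2} defines the solutions of \eqref{score} and the loss. Section~\ref{sec:3} states and proves the main theorem, using bounds on the exact solution that are established in Section~\ref{sec:4}. Section~\ref{sec:5} contains three examples on sharpness, and Section~\ref{sec:6} concludes.

\section{The score-based Landau equation}\label{sec:2}
We write $z=v-v_*$, $\phi_*=\phi(v_*)$, $[\phi]=\phi-\phi_*$, $\bar\nabla=\nabla_v-\nabla_{v_*}$ and $|\xi|_A^2=\xi\cdot A(z)\xi$. We also set
\[
\jv=(1+|v|^2)^{1/2},\qquad \omega(v)=\jv^{\gamma+2}.
\]
The $L^p$ norm is $\|\cdot\|_p$, and $\rd v$, $\rd v_*$ are omitted from integrals.

\subsection{Admissible solutions}
For a probability density $f$ and vector fields $X,Y$, let
\[
(X,Y)_f=\frac12\iint ff_*\,[X]\cdot A(z)[Y],\qquad \|X\|_f^2=(X,X)_f .
\]
Since $A(z)z=0$, this form does not change when a multiple of $v$ is added to $X$. The entropy dissipation is $\|\nabla\log f\|_f^2$, where $\nabla\log f=0$ on $\{f=0\}$ by convention. Treating $|z|\le1$ and $|z|>1$ separately gives
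\begin{equation}\label{test}
\|\nabla\phi\|_f^2\le C\|\phi\|_{C^1}\|\phi\|_{C^2}\Big(1+\int\omega f\Big).
\end{equation}

We call a measurable pair $(f,s)$ an \emph{admissible solution} of \eqref{score} on $[0,T]$ if the following conditions hold.
\begin{itemize}
\item[(i)] The $f_t$ are probability densities with finite entropy and with finite, constant energy $\int|v|^2f_t$. For almost every $t$ we have $f_t\in W^{1,1}_{\rm loc}$, and
\[
\int_0^T\Big(\|s_t\|_{f_t}^2+\|\nabla\log f_t\|_{f_t}^2+\int\omega f_t\Big)\rd t<\infty .
\]
\item[(ii)] For $\phi\in C_c^\infty([0,T]\times\R^3)$, the function $t\mapsto\int f_t\phi_t$ is absolutely continuous, with derivative $\int f_t\partial_t\phi_t-(s_t,\nabla\phi_t)_{f_t}$.
\item[(iii)] For every $t\le T$,
\[
\cH(f_t)\le\bar\cH(t):=\cH(f_0)-\int_0^t(s_{t'},\nabla\log f_{t'})_{f_{t'}}\,\rd t' .
\]
\end{itemize}
These conditions are qualitative, and the moment condition in (i) is redundant when $\gamma\le0$. For smooth and rapidly decaying solutions, (iii) is the chain rule and holds with equality. For $\gamma<0$, every H-solution of \eqref{landau} is admissible with $s=\nabla\log f$, because $\sqrt{f_t}\in H^1_{\rm loc}$ for almost every $t$ by \cite{Desvillettes}.

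\subsection{The score-matching loss}
We measure the score error by
\begin{equation}\label{loss}
L_t:=\|\delta_t\|_{f_t}^2=\frac12\iint f_tf_{t,*}\,|\delta_t-\delta_{t,*}|_A^2 .
\end{equation}
This is the quadratic form underlying the gradient flow structure in \cite{CDDW}. The next proposition compares it with the usual losses. It also shows that, like the loss of \cite{Hyvarinen}, it can be minimized without knowing $\nabla\log f$.

\begin{proposition}\label{prop:loss}
We have $L\le2\int f\,\delta\cdot(A*f)\delta$. In particular, $L\le2\ell$ if $\gamma=-2$, and $L\le C(1+\|f\|_2)\ell$ if $-3\le\gamma<-2$. If $f$ is smooth and rapidly decreasing and $s$ is Lipschitz, then
\[
L=\iint ff_*\Big(\frac12|[s]|_A^2+2A(z):\nabla s+2K(z)\cdot[s]\Big)+\|\nabla\log f\|_f^2 .
\]
\end{proposition}
\begin{proof}
The first bound follows from $|[\delta]|_A^2\le2|\delta|_A^2+2|\delta_*|_A^2$. The next two follow from $|A(z)|=|z|^{\gamma+2}$, which belongs to $L^2+L^\infty$ for $\gamma\le-2$. For the identity, expand the square and integrate by parts in $-2(s,\nabla\log f)_f=-\iint[s]\cdot A\bar\nabla(ff_*)$.
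\end{proof}

\section{Theoretical analysis}\label{sec:3}
By translation and scaling, we take $\tf_0$ to be a probability density with $\int v\tf_0=0$ and $\int|v|^2\tf_0=3$. The equilibrium is then $M=(2\pi)^{-3/2}e^{-|v|^2/2}$. Our assumptions concern only this initial density.
\begin{itemize}
\item[] (A.1) There are $C_0,\alpha_0,\beta_0>0$ such that $C_0^{-1}e^{-\alpha_0|v|^2}\le\tf_0\le C_0e^{-\beta_0|v|^2}$.
\item[] (A.2) The function $\log\tf_0$ is locally Lipschitz, and $|\nabla\log\tf_0|\le C_0\jv^{p_0}$ for some $p_0$. If $\gamma>0$, the same bound holds for the second and third derivatives of $\log\tf_0$.
\end{itemize}
These assumptions hold for all finite Gaussian mixtures. They also hold for the two three-dimensional tests in \cite{HW}, namely the BKW datum and the Rosenbluth datum.

Let $\tf_t$ be the global classical solution of \eqref{landau} given by \cite[Theorem 1.2]{GS}. From now on, constants depend only on $\gamma$ and $\tf_0$ unless indicated otherwise. Set
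\[
\tau(t)=1+t^{-1/2}\quad\text{if }\gamma\le0,\qquad \tau(t)=1\quad\text{if }\gamma>0 .
\]
The following proposition, proved in Section~\ref{sec:4}, collects what we need to know about $\tf$.

\begin{proposition}\label{prop:ref}
Under (A.1) and (A.2), $\tf$ is continuous on $[0,\infty)\times\R^3$. There are constants $\alpha\ge\frac12\ge\beta>0$, $p\ge1$ and $C,c_0,R_0>0$ such that, for all $t>0$,
\begin{gather}
C^{-1}e^{-\alpha|v|^2}\le\tf_t\le Ce^{-2\beta|v|^2},\label{gauss}\\
|\nabla\tf_t|\le C\jv^p\tf_t,\qquad|\nabla^2\tf_t|\le C\tau(t)\jv^p\tf_t,\label{logder}\\
-C\omega W\le Q(\tf_t,W)\le(C\mathbf 1_{|v|\le R_0}-c_0\omega)W,\qquad W:=(\beta/\pi)^{3/2}e^{-\beta|v|^2}.\label{super}
\end{gather}
Moreover, for every $k>0$ and all $t\ge1$,
\begin{equation}\label{relax}
\|\tf_t-M\|_1+\|\tf_t-M\|_{C^2}\le C_kt^{-k}.
\end{equation}
\end{proposition}

We can now state the main result.

\begin{theorem}[Uniform-in-time control of the KL divergence on $\R^3$]\label{main}
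Let $-3\le\gamma\le1$, and let $\tf_0$ satisfy (A.1) and (A.2). There is a constant $C$, depending only on $\gamma$ and $\tf_0$, such that for every $T>0$ and every admissible solution $(f,s)$ of \eqref{score} on $[0,T]$,
\begin{equation}\label{mainineq}
\KL{f_T}{\tf_T}\le C\Big(\KL{f_0}{\tf_0}+\int_0^TL_t\,\rd t\Big).
\end{equation}
\end{theorem}

Proposition~\ref{prop:loss} and the choice $s=\nabla\log f$ give two immediate consequences.

\begin{corollary}
Under the same assumptions, the following hold with $C=C(\gamma,\tf_0)$.
\begin{itemize}
\item[(a)] In \eqref{mainineq}, one may replace $L_t$ by $\ell_t$ if $\gamma=-2$, and by $(1+\|f_t\|_2)\ell_t$ if $\gamma<-2$.
\item[(b)] If $\gamma<0$, every H-solution $f$ of \eqref{landau} satisfies $\sup_{t\ge0}\KL{f_t}{\tf_t}\le C\KL{f_0}{\tf_0}$.
\end{itemize}
\end{corollary}

The proof of the theorem requires three lemmas. For a positive $g\in L^1$ of any mass, we set $\KL fg=\int(f\log(f/g)-f+g)$. The elementary inequalities $(\sqrt x-1)^2\le x\log x-x+1$ and $xy\le x\log x-x+e^y$ give
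\begin{equation}\label{young}
\|\sqrt f-\sqrt g\|_2^2\le\KL fg,\qquad \int f\varphi\le\KL fg+\int g(e^\varphi-1)\quad\text{for }\varphi\ge0 .
\end{equation}
The first lemma allows us to change the reference density.

\begin{lemma}\label{lem:change}
Suppose that $C_1^{-1}e^{-\alpha|v|^2}\le g_1,g_2\le C_1e^{-\beta|v|^2}$. Then every probability density $f$ satisfies
\[
\KL f{g_2}\le C\big(\KL f{g_1}+\|g_1-g_2\|_1^{1/2}\big),\qquad C=C(C_1,\alpha,\beta).
\]
\end{lemma}
\begin{proof}
Let $\lambda=\beta/(4\alpha)$ and $\varphi=\lambda\log_+(g_1/g_2)$. Then
\[
\KL f{g_2}\le\KL f{g_1}+\lambda^{-1}\int f\varphi+\|g_1-g_2\|_1 .
\]
We bound $\int f\varphi$ by \eqref{young}. Here
\[
g_1(e^\varphi-1)=(g_1/g_2)^\lambda(g_1-g_1^{1-\lambda}g_2^\lambda)_+\le Ce^{\beta|v|^2/4}|g_1-g_2| .
\]
By the Cauchy--Schwarz inequality, the integral of the right side is at most $C\|g_1-g_2\|_1^{1/2}$.
\end{proof}

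For $0<\eta\le\frac12$, we introduce the modified reference density and its logarithm relative to $\eta W$:
\[
g_t=\tf_t+\eta W,\qquad u_t=\log\frac{g_t}{\eta W},\qquad G=gg_* .
\]
The letter $\Lambda$ denotes any quantity of the form $C(1+|\log\eta|)^C$, and it may change from line to line. By \eqref{gauss}, there is a radius $R$ with $R^2=\beta^{-1}\log(C/\eta)$ such that $\tf\le e^{\beta(R^2-|v|^2)}\eta W$. Hence, for each fixed $k$,
\begin{equation}\label{cut}
\chi:=\tf/g\le\Lambda\jv^{-k},\qquad g\le2\eta W\ \text{ on }\{|v|\ge R\}.
\end{equation}

As in \cite{GS}, we use the two-particle operator
\[
\cA F=\bar\nabla\cdot(A(z)\bar\nabla F)=A:\bar\nabla^2F+2K\cdot\bar\nabla F .
\]
It satisfies $Q(g,g)=\int\cA G\,\rd v_*$. On each \emph{collision sphere}, where $v+v_*$ and $|z|$ are fixed, it acts as $4|z|^\gamma$ times the Laplace--Beltrami operator in $z/|z|\in\mathbb S^2$. We may therefore integrate by parts on each such sphere. The functions $WW_*$ and $MM_*$ are constant on these spheres.

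\begin{lemma}\label{lem:phi}
Let $\Phi=\cA G/G$. Then
\begin{gather}
|\nabla u|\le\Lambda,\qquad|\nabla^2u|\le\Lambda\tau,\qquad|\Phi|\le\Lambda\tau|z|^{\gamma+2},\label{phi1}\\
\|\sqrt G\,\Phi\|_{L^2(\R^6)}\le C\tau(t)(1+t)^{-2}+C\eta^{1/4}.\label{phi2}
\end{gather}
\end{lemma}
\begin{proof}
With $Z=\nabla\log(\tf/W)$, we have $\nabla u=\chi Z$ and $\nabla^2u=\chi\nabla Z+\chi(1-\chi)Z\otimes Z$. Thus \eqref{logder} gives
\[
|\nabla u|^2+\tau^{-1}|\nabla^2u|\le C\chi\jv^{2p}\le\min\{\Lambda,C\jv^{2p}\}.
\]
Since $G=\eta^2WW_*e^{u+u_*}$,
\[
\Phi=A:(\nabla^2u+(\nabla^2u)_*)+2K\cdot[\nabla u]+|[\nabla u]|_A^2 .
\]
Applying the mean value theorem to the middle term, we get
\begin{equation}\label{phi3}
|\Phi|\le\tau|z|^{\gamma+2}\min\{\Lambda,C\jv^{2p}\langle v_*\rangle^{2p}\}.
\end{equation}
This proves \eqref{phi1}. It also proves \eqref{phi2} for $t\le1$, because $|z|^{2\gamma+4}$ is locally integrable in $\R^3$.

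If $F$ is symmetric in $(v,v_*)$, then $\bar\nabla F$ vanishes on the diagonal, so $|\cA F|\le C|z|^{\gamma+2}\|F\|_{C^2}$. For $t\ge1$, we take $F=G-MM_*$ and obtain $|\cA G|\le C|z|^{\gamma+2}\|g-M\|_{C^2}$. Together with \eqref{phi3} and \eqref{relax}, this gives
\[
\iint G\Phi^2=\iint|\cA G|^{1/2}G^{1/2}|\Phi|^{3/2}\le C\|g-M\|_{C^2}^{1/2}\le C(t^{-8}+\eta)^{1/2}.\qedhere
\]
\end{proof}

We shall estimate the quantity
\[
E(t):=\KL{f_t}{g_t}+\bar\cH(t)-\cH(f_t)\ \ge\ \KL{f_t}{g_t}.
\]
The next lemma adapts \cite[Lemma 2.4]{Tabary} to the modified reference density and the learned score.

\begin{lemma}\label{lem:id}
Let $h=f/g$ and $X=\nabla\log h$. The function $E$ is absolutely continuous on $[0,T]$, and for almost every $t$,
\begin{equation}\label{identity}
E'=-\|X\|_f^2+(\delta,X)_f+\frac12\iint(h-1)(h_*-1)\cA G+\eta\int h\big(Q(\tf,W)+Q(W,\tf)\big).
\end{equation}
The double integral is taken first over each collision sphere.
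\end{lemma}
\begin{proof}
Since $f$ conserves mass and energy, $E(t)-\bar\cH(t)+\int f_tu_t$ is constant. For fixed $\eta$, the functions $u$, $\nabla u$, $\tau^{-1}\nabla^2u$ and $\tau^{-1}\partial_tu$ are bounded by a fixed Gaussian. By \eqref{test} and a cutoff in $v$, we may use $u$ in (ii) on any interval $[t',t]$ with $t'>0$. We may then let $t'\to0$, because $f$ is weakly continuous, $u_{t'}\to u_0$ uniformly, and $\|\nabla u\|_f^2$ is integrable in time. Hence $E$ is absolutely continuous and
\[
E'=-(s,X)_f-\int h\,\partial_t\tf .
\]

Up to a multiple of $v$, we have $s=X+\nabla u-\delta$. Also $Q(W,W)=0$, so that
\[
\partial_t\tf=Q(g,g)-\eta\big(Q(\tf,W)+Q(W,\tf)\big).
\]
Each of these terms is integrable against $h$, by \eqref{logder}, \eqref{super}, \eqref{cut} and \eqref{phi1}. Finally, $hh_*$ belongs to $W^{1,1}$ on almost every collision sphere. Integration by parts and symmetry give
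\[
-(\nabla u,X)_f=-\frac12\iint\bar\nabla G\cdot A\bar\nabla(hh_*)=\frac12\iint hh_*\cA G,\qquad \int hQ(g,g)=\frac12\iint(h+h_*)\cA G .
\]
Since $\cA G$ has mean zero on each sphere, \eqref{identity} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\varepsilon>0$ with $\KL{f_0}{\tf_0}+\int_0^TL_t\,\rd t\le\varepsilon$. We must show that $\KL{f_T}{\tf_T}\le C\varepsilon$.

\medskip\noindent\emph{Step 1: a differential inequality.}
Let $0<r\le1$, and put
\[
w=\sqrt f-\sqrt g,\qquad\theta=\sqrt{hh_*},\qquad J=\int_{|v|>R}\omega f .
\]
Note that $\|w\|_2\le\min\{2,\sqrt E\}$. On $\{|z|\le r\}$ we use the identity
\[
(h-1)(h_*-1)=(\theta-1)^2-(\sqrt h-\sqrt{h_*})^2 .
\]
The last two terms of \eqref{identity} then become
\begin{multline*}
\underbrace{\frac12\iint_{|z|\le r}(\theta-1)^2\cA G}_{I_1}\ \underbrace{-\,\frac12\iint_{|z|\le r}(\sqrt h-\sqrt{h_*})^2G\Phi}_{I_2}\\
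+\underbrace{\frac12\iint_{|z|>r}(f-g)(f_*-g_*)\Phi}_{I_3}+\underbrace{\eta\int h\big(Q(\tf,W)+Q(W,\tf)\big)}_{I_4}.
\end{multline*}

We begin with $I_1$. Since $\|X\|_f<\infty$, the function $\theta$ belongs to $H^1$ on almost every collision sphere. We integrate by parts there, using $A\bar\nabla\theta=\frac\theta2A[X]$ and $A\bar\nabla G=GA[\nabla u]$:
\begin{align*}
I_1&=-\frac12\iint_{|z|\le r}\sqrt{ff_*}\,\big(\sqrt{ff_*}-\sqrt G\big)\,[X]\cdot A[\nabla u]\\
&\le\frac12\|X\|_f^2+\frac14\iint_{|z|\le r}\big(\sqrt{ff_*}-\sqrt G\big)^2|[\nabla u]|_A^2 .
\end{align*}
For $|z|\le r$, \eqref{phi1} gives
\[
|[\nabla u]|_A^2\le|z|^{-1}\Lambda^{1/2}(\Lambda\tau|z|)^{3/2}\le\Lambda\tau^{3/2}r^{1/2}.
\]
Moreover, $\sqrt{ff_*}-\sqrt G=w\sqrt{f_*}+\sqrt g\,w_*$ has $L^2$ norm at most $3\|w\|_2$. Thus
\[
I_1\le\tfrac12\|X\|_f^2+\Lambda\tau^{3/2}r^{1/2}E .
\]

For $I_2$, we use $(\sqrt h-\sqrt{h_*})^2G\le2w^2g_*+2w_*^2g$. Since $g$ is bounded,
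\[
I_2\le2\|w\|_2^2\sup_v\int_{|z|\le r}g_*|\Phi|\,\rd v_*\le\Lambda\tau r^2E .
\]

For $I_3$, we insert $f-g=2\sqrt g\,w+w^2$ and use the symmetry of $\Phi$:
\[
I_3=2\iint_{|z|>r}ww_*\sqrt G\,\Phi+\frac12\iint_{|z|>r}w^2j_*\Phi,\qquad j:=4\sqrt g\,w+w^2 .
\]
By \eqref{phi2}, the first term is at most $(\kappa(t)+C\eta^{1/4})E$. Here $\kappa(t)=C\tau(t)(1+t)^{-2}$ is integrable on $(0,\infty)$ and independent of $\eta$. In the second term we have
\[
|\Phi|\le\Lambda\tau(r^{-1}+\omega+\omega_*),\qquad\int|j|\le C\|w\|_2,\qquad\int\omega|j|\le C\|w\|_2+\int\omega w^2 .
\]
That term is therefore at most $\Lambda\tau\|w\|_2\big(r^{-1}\|w\|_2^2+\int\omega w^2\big)$. Splitting at $|v|=R$, and using $w^2\le f+g$ and \eqref{cut} outside the ball, we find $\int\omega w^2\le\Lambda\|w\|_2^2+J+C\eta$. Hence
\[
I_3\le(\kappa+C\eta^{1/4})E+\Lambda\tau\big(r^{-1}E^{3/2}+\eta+\|w\|_2J\big).
\]

For $I_4$, \eqref{logder} and \eqref{cut} give $|Q(W,\tf)|\le C\tau\jv^{p+3}\tf\le\Lambda\tau g$. Also $W/g\le C$ for $|v|\le R_0$, and $\eta W/g\ge\frac12$ for $|v|\ge R$. By \eqref{super},
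\[
I_4\le\Lambda\tau\eta-\tfrac12c_0J .
\]

It remains to handle the sum $(\Lambda\tau\|w\|_2-\frac12c_0)J$ of the terms containing $J$. Suppose that $E(t)\le\eta^{1/4}$. If $\gamma>0$, then $\tau=1$, so this sum is nonpositive for small $\eta$. If $\gamma\le0$, then $\omega\le\jv^2$, and \eqref{young} with $\varphi=\frac\beta2\jv^2\mathbf 1_{|v|>R}$ gives $J\le C(E+\eta)$. The sum is then at most $\Lambda\tau(E^{3/2}+\eta)$.

Finally, $(\delta,X)_f\le\frac12L+\frac12\|X\|_f^2$. We conclude that, for small $\eta$ and almost every $t$ with $E(t)\le\eta^{1/4}$,
\begin{equation}\label{diffineq}
E'\le\tfrac12L+\kappa E+\Lambda\tau^{3/2}\Big((r^{1/2}+\eta^{1/4})E+r^{-1}E^{3/2}+\eta\Big).
\end{equation}

\medskip\noindent\emph{Step 2: times up to $\varepsilon^{-1/8}$.}
Assume that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(\gamma,\tf_0)$ is small. Choose
\[
\eta=\varepsilon^2,\qquad r=\varepsilon^{1/3},\qquad t_1=\varepsilon^{-1/8},\qquad B=\exp\int_0^\infty\kappa\,\rd t .
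\]
Since $g_0\ge\tf_0$, we have $E(0)\le\KL{f_0}{\tf_0}+\varepsilon^2$. As long as $E\le4B\varepsilon$, the inequality \eqref{diffineq} applies, and its last term is at most $\Lambda\tau^{3/2}\varepsilon^{7/6}$. Also $\int_0^{t_1}\tau^{3/2}\rd t\le Ct_1$. For such times $t\le t_1$, Gr\"onwall's lemma gives
\[
E(t)\le B\big(\varepsilon+\varepsilon^2+\Lambda\varepsilon^{25/24}\big)\le3B\varepsilon,
\]
because $\Lambda$ is only a power of $|\log\varepsilon|$. By continuity, $E\le3B\varepsilon$ on all of $[0,\min\{T,t_1\}]$. If $T\le t_1$, the theorem follows from Lemma~\ref{lem:change} and $\|g_T-\tf_T\|_1=\varepsilon^2$.

\medskip\noindent\emph{Step 3: later times and large errors.}
We have
\begin{equation}\label{Hbar}
\bar\cH'=-\|\nabla\log f\|_f^2+(\delta,\nabla\log f)_f\le\tfrac14L .
\end{equation}
If $T>t_1$, it follows that $\cH(f_T)\le\bar\cH(t_1)+\varepsilon\le\cH(f_{t_1})+E(t_1)+\varepsilon$. Conservation of energy turns this into
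\[
\KL{f_T}M\le\KL{f_{t_1}}M+C\varepsilon .
\]
By \eqref{relax} with $k=16$, we have $\|g_{t_1}-M\|_1+\|\tf_T-M\|_1\le C\varepsilon^2$. Applying Lemma~\ref{lem:change} twice yields
\[
\KL{f_T}{\tf_T}\le C\big(\KL{f_{t_1}}M+\varepsilon\big)\le C\big(E(t_1)+\varepsilon\big)\le C\varepsilon .
\]

If $\varepsilon>\varepsilon_0$, we integrate \eqref{Hbar} from time $0$ and get $\KL{f_T}M\le\KL{f_0}M+\varepsilon$. Two applications of Lemma~\ref{lem:change} then give $\KL{f_T}{\tf_T}\le C(\varepsilon+1)\le C(1+\varepsilon_0^{-1})\varepsilon$.
\end{proof}

\begin{remark}
If $f_0=\tf_0$ and training keeps $L_t\le\varepsilon$ at every time, then the error is at most $C\varepsilon t$. In this situation \eqref{HWineq} gives a bound of order $\varepsilon e^{Ct}$.
\end{remark}

\section{Uniform bounds on the exact solution}\label{sec:4}
This section proves Proposition~\ref{prop:ref}. For $\gamma=-3$ and data with $|\nabla^j\log\tf_0|\le C\jv^j$, $j=1,2$, the bounds \eqref{gauss} and \eqref{logder} are due to Feng and Wang \cite[Proposition 1.6]{FW}, with explicit powers. Finite-time versions appear in \cite{Tabary}. We only need some polynomial power, which permits one argument for all $\gamma$.

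Write $\bar a=A*\tf$, $\bar b=K*\tf$ and $\bar c=-\nabla\cdot\bar b$. Thus $\bar c=2(\gamma+3)|\cdot|^\gamma*\tf$ for $\gamma>-3$, $\bar c=8\pi\tf$ for $\gamma=-3$, and
\[
Q(\tf,\phi)=\nabla\cdot(\bar a\nabla\phi-\bar b\phi)=\bar a:\nabla^2\phi+\bar c\phi .
\]
We use the following published results.
\begin{itemize}
\item[(K1)] The solution $\tf$ is weakly continuous at $t=0$. For $t>0$ it is smooth, positive and in the Schwartz class, locally uniformly in time. It satisfies the conservation laws and the entropy identity, and its Fisher information $\int|\nabla\tf_t|^2/\tf_t$ is nonincreasing. See \cite[Theorems 1.2 and 2.1]{GS}, and also \cite{VillaniMax,DV1} for $\gamma\ge0$.
\item[(K2)] For every $k$, $\int\jv^k\tf_t\le C_k(1+t)$. See \cite[Lemmas 7 and 8]{CDH} for $\gamma<0$ and \cite{VillaniMax,DV1} for $\gamma\ge0$.
\item[(K3)] We have $\bar a\succeq c\jv^\gamma I$, where $c>0$ depends only on $\gamma$ and on bounds for the energy and entropy. See \cite[Proposition 4]{DV1} and \cite[Lemma 3.1]{Silvestre}.
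\item[(K4)] Let $\mathcal D_0(\rho)$ be the entropy dissipation of a probability density $\rho$ for $\gamma=0$, and let $M_\rho$ be the Maxwellian with the same momentum and energy. Then $\KL\rho{M_\rho}\le C\mathcal D_0(\rho)$, where $C$ depends only on upper bounds for the energy and entropy of $\rho$. This is \cite[Theorem 1]{DV2} combined with the Gaussian logarithmic Sobolev inequality.
\item[(K5)] If $\gamma>0$, then $\|\tf_t-M\|_1\le Ce^{-ct}$ \cite{Carrapatoso}.
\end{itemize}
We also need two lemmas, whose proofs are given in the appendices.

\begin{lemma}\label{lem:basic}
For every $k$ we have $\|\tf_t-M\|_1\le C_k(1+t)^{-k}$ and $\sup_t\int\jv^k\tf_t<\infty$. Moreover, $\tf$ is bounded and continuous on $[0,\infty)\times\R^3$.
\end{lemma}

\begin{lemma}\label{lem:lip}
Let $N\ge1$. Let $\psi$ be continuous on $[0,\infty)\times\bar B_1(v_0)$, smooth for $t>0$, and a solution of
\[
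\partial_t\psi=a:\nabla^2\psi+\nabla\psi\cdot a\nabla\psi+q .
\]
Suppose that $a$ is symmetric, $N^{-1}I\preceq a\preceq NI$, and $|q|,|\psi|\le N$. Suppose also that $a(t,\cdot)$ and $\psi(0,\cdot)$ are $N$-Lipschitz. Then $|\nabla\psi(t,v_0)|\le CN^4$ for all $t>0$, with an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:ref}]
The exponent $p$ may increase from line to line. By Lemma~\ref{lem:basic} and (K3),
\[
\bar a\succeq c\jv^{-3}I,\qquad|\bar a|+|\nabla\bar a|+|\bar b|+\bar c\le C\jv^3 .
\]

\noindent\emph{Step 1: polynomial decay.}
Lemma~\ref{lem:lip} applies to $\psi=\log(1+\tf)$, with $q=\bar c\tf/(1+\tf)$ and $N=C\langle v_0\rangle^3$. It gives $|\nabla\tf|\le C\jv^{12}$. If $\tf_t(v)=m$, it follows that $\tf_t\ge m/2$ on a ball of radius $cm\jv^{-12}$ about $v$. The moment bounds then imply $\tf_t\le C_k\jv^{-k}$ for every $k$.

The gradient bound and the convergence in $L^1$ also show that $\tf_t\to M$ locally uniformly. Since $\tf$ is positive and continuous, we get
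\begin{equation}\label{locallower}
\inf_{t\ge0,\ |v|\le1}\tf_t(v)>0 .
\end{equation}

\noindent\emph{Step 2: Gaussian bounds.}
We use Gaussian barriers, as in \cite{CSS,FW}. The decay from Step~1 and the identity $A(z)v=A(z)v_*$ give
\[
v\cdot\bar av\le C\omega,\qquad c\,\omega\le\operatorname{tr}\bar a=2|\cdot|^{\gamma+2}*\tf\le C\omega,\qquad0\le\bar c\le C\jv^\gamma .
\]
The lower bound on the trace follows from (K3) for $|v|\le6$, and from $\int_{B_3}\tf\ge2/3$ for $|v|>6$. Now
\[
Q(\tf,e^{-\lambda|v|^2})=\big(4\lambda^2v\cdot\bar av-2\lambda\operatorname{tr}\bar a+\bar c\big)e^{-\lambda|v|^2}.
\]
Choose $\beta\le\beta_0/2$ small and then $R_0$ large. For $\lambda\in\{\beta,2\beta\}$, the bracket is at most $-c_0\omega$ on $\{|v|\ge R_0\}$, and \eqref{super} follows. For $\lambda=\alpha\ge\alpha_0$ large, the bracket is nonnegative on $\{|v|\ge1\}$, by (K3).

Let $\phi$ be either $\tf-C_1e^{-2\beta|v|^2}$ or $C_1^{-1}e^{-\alpha|v|^2}-\tf$, with $C_1$ large. Then $\phi\le0$ initially. By the boundedness of $\tf$ and \eqref{locallower}, the set $\{\phi>0\}$ lies in $\{|v|>R_0\}$ in the first case and in $\{|v|>1\}$ in the second. Hence $\partial_t\phi\le Q(\tf,\phi)$ on this set, and
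\[
\frac{\rd}{\rd t}\int\phi_+\le\int_{\{\phi>0\}}\nabla\cdot(\bar a\nabla\phi-\bar b\phi)\le0 .
\]
The last step is Kato's inequality, obtained by testing against smooth increasing approximations of $\mathbf 1_{\phi>0}$. Thus $\phi\le0$, which is \eqref{gauss}.

\medskip\noindent\emph{Step 3: first derivatives.}
We can now apply Lemma~\ref{lem:lip} to $\psi=\log\tf$. This gives $|\nabla\psi|\le C\jv^p$, the first bound in \eqref{logder}.

Consequently $\partial_t\psi=\nabla\cdot(\bar a\nabla\psi)+O(\jv^p)$, with $\bar a\nabla\psi=O(\jv^p)$. The spatial mollification of $\psi$ at a scale $\varrho\le1$ therefore has time derivative $O(\jv^p/\varrho)$, and it differs from $\psi$ by $O(\jv^p\varrho)$. Taking $\varrho=|t-t'|^{1/2}\le1$ gives $|\psi_t-\psi_{t'}|\le C\jv^p|t-t'|^{1/2}$. By \eqref{gauss},
\[
|\nabla\tf|\le Ce^{-\beta|v|^2},\qquad|\tf_t-\tf_{t'}|\le Ce^{-\beta|v|^2}|t-t'|^{1/2}.
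\]
Hence, for each $v_0$, the following hold on $[0,\infty)\times B_1(v_0)$ with $N=C\langle v_0\rangle^p$. The functions $\psi,\bar a,\bar c$ are $N$-Lipschitz for the distance $|t-t'|^{1/2}+|v-v'|$, and we have $N^{-1}I\preceq\bar a\preceq NI$ and $\bar c\le N$.

\medskip\noindent\emph{Step 4: second derivatives.}
Fix $t_0>0$, and put $a_0=\bar a(t_0,v_0)$ and $\varrho=\min\{\sqrt{t_0},N^{-3}/8\}$. On $(-1,0]\times B_1$, define
\[
y(\sigma,x)=\frac{\tf(t_0+\varrho^2\sigma,\ v_0+\varrho a_0^{1/2}x)}{\tf(t_0,v_0)}-1 .
\]
By Step~3, $|y|\le4\varrho N^{3/2}$. This function solves
\[
\partial_\sigma y=\hat a:\nabla_x^2y+\varrho^2\bar c\,(y+1),\qquad\hat a=a_0^{-1/2}\bar aa_0^{-1/2}.
\]
The matrix $\hat a$ equals $I$ at the origin and has parabolic Lipschitz constant at most $1/8$. The parabolic Lipschitz norm of $\varrho^2\bar c$ is at most $\varrho$. The interior Schauder estimate \cite[Chapter IV, Theorem 10.1]{LSU} therefore gives $\|y(0,\cdot)\|_{C^{2,1/2}(B_{1/2})}\le C\varrho N^{3/2}$, with an absolute constant. In the original variables,
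\[
|\nabla^2\tf(t_0,v_0)|\le CN^{5/2}\varrho^{-1}\tf(t_0,v_0).
\]
This proves \eqref{logder}, except when $\gamma>0$ and $\sqrt{t_0}<N^{-3}/8$.

In that case we center the change of variables at $(0,v_0)$, take $\varrho=N^{-3}/8$, and work on $[0,1]\times B_1$. By (A.2), the initial value of $y$ has $C^{2,1/2}$ norm at most $C\langle v_0\rangle^p$. The same Schauder theorem, applied up to the initial time, gives $|\nabla^2\tf(t_0,v_0)|\le C\langle v_0\rangle^p\tf(0,v_0)$. Step~3 shows that $\tf(0,v_0)\le C\tf(t_0,v_0)$, so \eqref{logder} holds here too.

For $t_0\ge1$, the Schauder estimate also bounds the $C^{1/2}$ seminorm of $\nabla^2\tf_{t_0}$ on the ball of radius $N^{-4}/16$ about $v_0$ by $C\langle v_0\rangle^p\tf(t_0,v_0)$. Together with \eqref{gauss} and \eqref{logder}, this gives $\sup_{t\ge1}\|\tf_t\|_{C^{2,1/2}(\R^3)}<\infty$. Interpolation yields $\|\tf_t-M\|_{C^2}\le C\|\tf_t-M\|_1^{1/11}$, and \eqref{relax} follows from Lemma~\ref{lem:basic}.
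\end{proof}

\section{Sharpness of the estimate}\label{sec:5}
We give three examples, which concern the rate, the tails of the datum, and the choice of loss.

\subsection{Example 1: the linear rate}
Let $\tf_0\ne M$ satisfy (A.1) and (A.2). For $\lambda>0$, set $f_t=\tf_{(1+\lambda)t}$ and $s_t=(1+\lambda)\nabla\log f_t$. This is an admissible solution with $f_0=\tf_0$, and the entropy identity gives
\[
\int_0^\infty L_t\,\rd t\le\lambda^2\KL{\tf_0}M .
\]
Choose $T>0$ with $\partial_t\tf_T\ne0$. By Pinsker's inequality and Fatou's lemma,
\[
\liminf_{\lambda\to0}\lambda^{-2}\KL{f_T}{\tf_T}\ge\tfrac12T^2\|\partial_t\tf_T\|_1^2>0 .
\]
The linear dependence on the loss in \eqref{mainineq} is thus optimal for every such datum.

\subsection{Example 2: heavy tails with Coulomb potential}
Let $\gamma=-3$. Let $\tf_0$ be a normalized bounded density with all moments finite, and suppose that $\int e^{\lambda|v|^2}\tf_0=\infty$ for every $\lambda>0$. Then there are radii $R_n\to\infty$ with $\int_{|v|>R_n}\tf_0\ge e^{-R_n^2/n}$. Let $\rho_n$ be $\tf_0$ conditioned on $\{|v|>R_n\}$, and set
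\[
m_n=\Big(\int|v|^2\rho_n\Big)^{-1}\le R_n^{-2},\qquad f_0^n=(1-m_n)\tf_0+m_n\rho_n .
\]
Convexity gives $\KL{f_0^n}{\tf_0}\le1/n$. However, the momentum of $f^n_0$ tends to $0$ and its energy tends to $4$, while $\tf_0$ has energy $3$.

By \cite[Theorem 2]{CDH}, H-solutions whose data have all moments finite converge in $L^1$ to their Maxwellians. Pinsker's inequality therefore gives $\liminf_{t\to\infty}\KL{f_t^n}{\tf_t}\ge c>0$ for all large $n$. So \eqref{mainineq} fails without a Gaussian moment, even when the loss is zero.

\subsection{Example 3: the unweighted loss with Coulomb potential}
\begin{proposition}
Let $\gamma=-3$. For every $\varepsilon>0$ there are $T\le\varepsilon$ and a smooth admissible solution of \eqref{score} on $[0,T]$ such that
\[
\KL{f_0}M+\int_0^T\ell_t\,\rd t\le\varepsilon,\qquad\KL{f_T}M\ge1/\varepsilon .
\]
In particular, \eqref{HWineq} cannot hold on $\R^3$ with a constant independent of $f$, even for $\tf_t\equiv M$.
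\end{proposition}
\begin{proof}
We make a small core contract by passing its energy to a surrounding shell. We have $A(z)=\nabla^2|z|$. The mean of $|v-v_*|$ over the sphere $|v_*|=\varrho$ is $\varrho+|v|^2/(3\varrho)$ inside the sphere and $|v|+\varrho^2/(3|v|)$ outside it. Hence the mean of $A(z)v=A(z)v_*$ over this sphere equals
\begin{equation}\label{shell}
\frac{2v}{3\varrho}\quad\text{if }|v|<\varrho,\qquad\frac{2\varrho^2v}{3|v|^3}\quad\text{if }|v|>\varrho .
\end{equation}

Fix radial probability densities $\phi$ and $\psi$ with $\sqrt\phi\in C_c^\infty(B_1)$ and $\sqrt\psi\in C_c^\infty(B_3\setminus\bar B_2)$. Write $\phi_\lambda=\lambda^{-3}\phi(\cdot/\lambda)$, and similarly for $\psi$, and put $e_0=\int|v|^2\phi\le1$. Let $r$ be small and $m=r^{1/4}$. Let $M_r$ be the probability density proportional to $\zeta(v/r)^2M$, where $0\le\zeta\le1$ is smooth and radial, vanishes on $B_2$, and equals $1$ outside $B_3$. Set
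\[
F_0=m\psi_r+(1-2m)M_r .
\]
Let $F_t$ be the image of $F_0$ under the volume-preserving radial map $|v|^3\mapsto|v|^3+2me_0t$. Define
\[
P(t)=\int\frac{F_t}{|v|},\qquad\lambda(t)^2=r^2-\frac43\int_0^tP(t')\,\rd t',\qquad f_t=m\phi_{\lambda(t)}+F_t .
\]
Let $s_t$ be a smooth field that equals $\lambda^{-2}v$ on $B_r$ and vanishes outside $B_{2r}$.

The core $m\phi_\lambda$ does not interact with itself, because $A(z)z=0$. Neither does $F_t$, because $s_t=0$ on its support. By \eqref{shell}, the velocity field in \eqref{score} is
\[
U=-\tfrac23P\lambda^{-2}v=(\dot\lambda/\lambda)v\ \text{ on the core},\qquad U=\tfrac23me_0\,v/|v|^3\ \text{ on the support of }F_t .
\]
These are exactly the fields that transport the two parts. Hence $(f,s)$ is a smooth admissible solution as long as $\lambda>0$.

For $t\le3r^3/m$, the image of the shell $m\psi_r$ stays in $B_{4r}$, so $P\ge m/(4r)$. Thus $\lambda$ reaches $0$ by the time $3r^3/m$. Let $T$ be the earlier time at which $\lambda=re^{-1/\sqrt r}$.

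On $[0,T]$, the radial map and its inverse have bounded derivatives on the supports of $F_0$ and $F_t$. By convexity of the Fisher information,
\[
\int\frac{|\nabla F_t|^2}{F_t}\le C\int\frac{|\nabla F_0|^2}{F_0}\le C(mr^{-2}+1)\le Cm\lambda^{-2}.
\]
The Fisher information of the core and $\int|s_t|^2f_t$ are also at most $Cm\lambda^{-2}$. Therefore $\ell_t\le Cm\lambda^{-2}\le-Cr\dot\lambda/\lambda$, and
\[
\int_0^T\ell_t\,\rd t\le Cr\log\frac r{\lambda(T)}=C\sqrt r .
\]
Convexity gives $\KL{f_0}M\le Cm\log(1/r)$. On the other hand, \eqref{young} with $\varphi=3\log(1/\lambda)\mathbf 1_{B_\lambda}$ gives
\[
\KL{f_T}M\ge3m\log(1/\lambda(T))-1\ge3r^{-1/4}-1 .
\]
The claim follows by letting $r\to0$.
\end{proof}

\section{Conclusion}\label{sec:6}
We have shown that the initial error and the accumulated score-matching loss control the KL error of the score-based Landau equation linearly. The constant depends neither on time nor on the computed density, and the result covers all kernels with $-3\le\gamma\le1$ on $\R^3$. In the Coulomb case the unweighted loss gives no such control, which is an argument for training with the weighted loss of Proposition~\ref{prop:loss}. Like the theorem of \cite{HW}, our result concerns the mean-field equation in continuous time, so it does not include sampling or time discretization errors. We also leave open whether, for $\gamma\ge0$, the accumulated loss can be replaced by its supremum in time.

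\appendix
\section{Proof of Lemma~\ref{lem:basic}}
By (A.1), (A.2) and (K1), $\sqrt{\tf_t}$ is bounded in $H^1$. Hence $\sup_t\|\tf_t\|_3<\infty$. By compactness and the energy bound, $\tf_t\to\tf_0$ in $L^1\cap L^2$ as $t\to0$.

\medskip\noindent\emph{Relaxation and moments.}
For $\gamma>0$, the rate follows from (K5). For $\gamma\le0$ we use the method of slowly increasing bounds \cite{TV}. Let $T$ be large and $S=T^{1/4}$. By (K2), for every $k$,
\[
\nu:=\sup_{t\le T}\int_{|v|>S}\jv^2\tf_t\le C_kT^{-k}.
\]
Let $0\le\zeta\le1$ be smooth, equal to $1$ on $B_S$ and supported in $B_{2S}$, with $|\nabla\zeta|\le2/S$. For $t\in[1,T]$, let $\rho$ be the probability density proportional to $\zeta^2\tf_t$. Its normalizing factor is $1+O(\nu)$, and its momentum and energy differ from those of $\tf_t$ by $O(\nu)$. The inequality $x|\log x|\le C(x^{3/4}+x^2)$, H\"older's inequality and the $L^3$ bound give $\int_{|v|>S}\tf_t|\log\tf_t|\le C\nu^{1/2}$. It follows that
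\[
|\KL\rho{M_\rho}-\KL{\tf_t}M|\le C\nu^{1/2}.
\]
On the support of $\rho\rho_*$ we have $|z|\le4S$. Since $\nabla\log\rho=\nabla\log\tf_t+2\nabla\zeta/\zeta$, we get
\[
\mathcal D_0(\rho)\le CS^3\|\nabla\log\tf_t\|_{\tf_t}^2+C\nu .
\]
By (K4) and the entropy identity, the function $d(t)=\KL{\tf_t}M$ satisfies $d\le-CS^3d'+C\nu^{1/2}$ on $[1,T]$. Hence $d(T)\le Ce^{-cT^{1/4}}+C\nu^{1/2}$, and Pinsker's inequality gives the claimed rate.

For every $\gamma$, the uniform moment bounds now follow from (K2) and
\[
\int\jv^k|\tf_t-M|\le\|\tf_t-M\|_1^{1/2}\Big(\int\jv^{2k}(\tf_t+M)\Big)^{1/2}.
\]

\noindent\emph{Boundedness.}
We use the truncation method of De Giorgi and Stampacchia. By the moment bounds, $\jv^4\mathbf 1_{\tf>1}$ is bounded in $L^2\cap L^6$, uniformly in time. Also $\bar c$ is at most $C\jv$ plus a function bounded in $L^3$. Thus $V=(1+\bar c)\jv^3\mathbf 1_{\tf>1}$ is bounded in $L^2$. For $k\ge1+\|\tf_0\|_\infty$, set
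\[
\phi=(\tf-k)_+,\qquad Y=\jv^{-3/2}\phi,\qquad\mu=\mu(k)=\sup_t|\{\tf_t>k\}|\le1/k .
\]
Using (K3) and the Sobolev and H\"older inequalities, we find
\begin{align*}
\frac{\rd}{\rd t}\int\phi^2&=-2\int\nabla\phi\cdot\bar a\nabla\phi+\int\bar c\,(\phi^2+2k\phi)\\
&\le-c\|Y\|_6^2+C\int V(Y^2+kY)\le-(c-C\mu^{1/6})\|Y\|_6^2+Ck\mu^{1/3}\|Y\|_6 .
\end{align*}
H\"older's inequality also gives $\int\phi^2\le C\mu^{1/2}\|Y\|_6^2$. For large $k$ with $\mu(k)>0$, it follows that
\[
\frac{\rd}{\rd t}\int\phi^2\le-c\mu^{-1/2}\int\phi^2+Ck^2\mu^{2/3}.
\]
Since $\int\phi^2\to0$ as $t\to0$, we obtain $\sup_t\int\phi^2\le Ck^2\mu(k)^{7/6}$. For the levels $k_n=k(2-2^{-n})$, Chebyshev's inequality gives $\mu(k_{n+1})\le C4^n\mu(k_n)^{7/6}$. If $k$ is large, then $\mu(k_0)\le1/k$ is small enough to force $\mu(k_n)\to0$. Hence $\tf\le2k$.

Finally, $\tf$ is now a bounded solution, with $\nabla\tf\in L^\infty_tL^2_v$, of a linear equation in divergence form. The coefficients are locally bounded and locally uniformly elliptic, and the initial datum is Lipschitz. By \cite[Chapter III, Theorem 10.1]{LSU}, $\tf$ is continuous up to $t=0$.\qed

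\section{Proof of Lemma~\ref{lem:lip}}
We use the doubling of variables of Ishii and Lions \cite{IL} and track the dependence on $N$. Take $v_0=0$. Let $\varrho=\varrho_0N^{-3}$, where $\varrho_0\le\frac12$ is an absolute constant to be chosen. Put $\Gamma=4N/\varrho$ and $\varphi(r)=r-r^2/(2\varrho)$, so that $r/2\le\varphi(r)\le r$ on $[0,\varrho]$. We claim that
\[
\Theta(t,x,y)=\psi(t,x)-\psi(t,y)-\Gamma\varphi(|x-y|)-8N|y|^2
\]
is nonpositive on $\{t\le T,\ |y|\le\frac12,\ |x-y|\le\varrho\}$ for every $T$. Taking $y=0$ then gives $|\nabla\psi(t,0)|\le\Gamma=CN^4$.

Suppose that $\Theta$ has a positive maximum at $(t,x,y)$, and let $r=|x-y|$. Positivity forces $t>0$, $|y|<\frac12$ and $0<\Gamma r<4N$. In particular, $r<\varrho$. With $e=(x-y)/r$, the first-order conditions are
\[
\partial_t\Theta\ge0,\qquad\nabla\psi(x)=\Gamma\varphi'(r)e,\qquad\nabla\psi(y)=\Gamma\varphi'(r)e-16Ny .
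\]
The second-order condition implies that, for all $\xi,\zeta\in\R^3$,
\[
\xi\cdot\nabla^2\psi(x)\xi-\zeta\cdot\nabla^2\psi(y)\zeta\le-\frac\Gamma\varrho\big(e\cdot(\xi-\zeta)\big)^2+\frac\Gamma r\big|(I-e\otimes e)(\xi-\zeta)\big|^2+16N|\zeta|^2 .
\]

Let $\Sigma=(a-\frac1{2N}I)^{1/2}$. Since $\Sigma^2\succeq\frac1{2N}I$, we have $|\Sigma(x)-\Sigma(y)|\le CN^{3/2}r$. Choose an orthonormal basis with $e_1=e$. We sum the last inequality over the six pairs $(\xi,\zeta)$ given by
\[
(\Sigma(x)e_i,\Sigma(y)e_i)\ \ (i=1,2,3),\qquad\frac{(e_1,-e_1)}{\sqrt{2N}},\qquad\frac{(e_i,e_i)}{\sqrt{2N}}\ \ (i=2,3).
\]
The result is
\[
a(x):\nabla^2\psi(x)-a(y):\nabla^2\psi(y)\le-\frac{2\Gamma}{N\varrho}+CN^3\Gamma r+CN^2 .
\]
The quadratic gradient terms at $x$ and $y$ differ by at most $Nr\Gamma^2+CN^2\Gamma$, and the values of $q$ differ by at most $2N$. We now subtract the equations at $x$ and $y$, and use $\Gamma r<4N$ and $\Gamma\ge N^2$:
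\[
0\le\partial_t\Theta\le\Gamma N^2(C-2/\varrho_0).
\]
This is a contradiction if $\varrho_0$ is small enough.\qed

\end{document}
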